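# Weak Convergence and Divergence Results for a Split Variational Inclusion Algorithm with Vanishing Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Haghi, Safari and Fallahi solve a split variational inclusion and fixed point problem by an algorithm with three constant relaxation weights, one of which must exceed an explicit lower bound. We let the weights vary and determine which lower bounds are needed. Three nonincreasing lower bounds in $(0,1/2]$ guarantee weak convergence to a solution of every solvable problem if and only if each has a divergent sum and at most one tends to zero. The main ingredient is an example in $\ell^2$ in which one weight is constant, the other two decrease more slowly than a prescribed null sequence and belong to linear steps, and the iterates do not converge weakly. We also prove weak convergence for solvable problems whenever all three weights have divergent sums and at least two of them dominate another weight.

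**AMS Subject Classification:** 47H05, 47H09, 47J25, 65K15.

**Keywords and Phrases:** Split variational inclusion, Tseng's method, Relaxation parameter, Weak convergence, Counterexample.

## 1 Introduction

Throughout, $H$ is a real Hilbert space, $G_1,G_2:H\to2^H$ are maximal monotone, $B:H\to H$ is monotone and $L$-Lipschitz, $S:H\to H$ is nonexpansive, and $A:H\to H$ is linear, bounded and nonzero. We study the problem of finding $a^*$ with

$$a^*\in(G_1+B)^{-1}(0)\cap\operatorname{Fix}(S),\qquad Aa^*\in G_2^{-1}(0).\tag{1}$$

Its solution set is denoted by $\Upsilon$.

For the inclusion $0\in(G_1+B)a^*$ alone, Tseng [14] introduced the iteration

$$b_j=J^{G_1}_{\lambda}(a_j-\lambda Ba_j),\qquad a_{j+1}=b_j+\lambda(Ba_j-Bb_j).$$

Relaxed versions with self-adaptive step-sizes were analysed by Boţ *et al.* [7] and Cholamjiak *et al.* [8]. To solve (1), Haghi *et al.* [11] placed such a step between a Landweber step and a Mann step. The three steps carry constant weights $\alpha$, $\theta$ and $\beta=1-\eta$, and their weak convergence theorem assumes

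$$\frac{2}{\mu+3}<\theta<1,\tag{2}$$

where $\mu$ is the constant of the step-size rule. Condition (2) is unusual because it forbids small weights. This suggests a question: *if the three weights may vary, which lower bounds on them does convergence require?*

Earlier work suggests that divergent sums might be enough. Aharoni and Censor [1] proved this for block-iterative projections in $\mathbb R^n$. In Hilbert space, the standard weak convergence theorems keep the active weights away from zero; see Bauschke and Borwein [3]. Projections applied in an arbitrary order converge weakly for finitely many subspaces (Amemiya and Ando [2]) and for three intersecting convex sets (Dye and Reich [10]); see also Borodin and Kopecká [6]. The counterexamples of Hundal [12], Paszkiewicz [13], and Bauschke and Tung [5] concern norm convergence, and the sequences in them still converge weakly.

We show that any one weight may tend to zero as long as its sum diverges. Once two weights tend to zero, however, no lower bound on their decay guarantees weak convergence. This remains true when the weights are nonincreasing, $\theta$ is a constant satisfying (2), and only one of the three steps is nonlinear. Convergence is restored by comparing the weights with each other, and we determine exactly which comparisons suffice.

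Our convergence proof uses a stopping-time argument in the spirit of [6, 10]. The counterexample uses three earlier ideas: slow motion through an orthonormal sequence [12], concatenation of finite-dimensional transport blocks [13], and realization of a self-approaching curve by a convex function [9].

Section 2 collects standard facts. Section 3 contains the algorithm, the convergence theorem, the counterexample and the resulting characterizations. Section 4 concludes the paper.

## 2 Preliminaries

We write $\rightharpoonup$ for weak convergence and $J^G_\lambda=(I+\lambda G)^{-1}$ for the resolvent. A mapping $J:H\to H$ is firmly nonexpansive if $\langle Jx-Jy,x-y\rangle\ge\|Jx-Jy\|^2$ for all $x,y$.

A nonnegative sequence $\{\omega_j\}$ **dominates** $\{\omega'_j\}$ if there is a constant $K$ with $\omega'_j\le K\omega_j$ for all large $j$. This relation is reflexive and transitive.

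**Lemma 2.1** ([4]). *Let $\lambda>0$. A mapping $J:H\to H$ is firmly nonexpansive if and only if $I-J$ is, and if and only if $J=J^G_\lambda$ for a maximal monotone $G$. In that case $\operatorname{Fix}(J)=G^{-1}(0)$, and $\|x-Jx\|\le\lambda\|y\|$ for all $y\in Gx$.*

**Lemma 2.2** ([4]). *If $J$ is nonexpansive, $x_k\rightharpoonup x$ and $x_k-Jx_k\to0$, then $Jx=x$. The operator $G_1+B$ is maximal monotone. If $x_k\rightharpoonup x$ and $(G_1+B)x_k\ni y_k\to0$, then $0\in(G_1+B)x$.*

**Lemma 2.3** (Opial; see [4]). *Let $\emptyset\ne C\subset H$. If $\|x_j-\xi\|$ converges for every $\xi\in C$ and all weak cluster points of $\{x_j\}$ lie in $C$, then $\{x_j\}$ converges weakly to a point of $C$.*

## 3 Main Results

We first state the method of [11] with variable weights.

**Algorithm 3.1.**

**Initialization:** Take $a_0\in H$, $\lambda',\lambda_0>0$, $\mu\in(0,1)$ and $\tau=\|A\|^{-2}$. Take weights $\alpha_j,\theta_j,\beta_j\in[0,1]$ with $\sup_j\beta_j<1$.

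**Stage 1.** Set $f_j=a_j-\alpha_j\tau A^*(I-J^{G_2}_{\lambda'})Aa_j$.

**Stage 2.** Set $b_j=J^{G_1}_{\lambda_j}(f_j-\lambda_jBf_j)$ and
$$t_j=f_j-\theta_j\big[f_j-b_j-\lambda_j(Bf_j-Bb_j)\big].$$

**Stage 3.** Set $a_{j+1}=t_j-\beta_j(t_j-St_j)$.

**Update:** If $Bf_j=Bb_j$, set $\lambda_{j+1}=\lambda_j$. Otherwise set
$$\lambda_{j+1}=\min\Big\{\lambda_j,\frac{\mu\|f_j-b_j\|}{\|Bf_j-Bb_j\|}\Big\}.$$

We attach to stage $i$ a weight $\omega^i_j$, a set $C_i$ and a residual $r^i_j$:

| $i$ | $\omega^i_j$ | $C_i$ | $r^i_j$ |
|---|---|---|---|
| 1 | $\alpha_j$ | $A^{-1}(G_2^{-1}(0))$ | $\sqrt\tau\,\Vert(I-J^{G_2}_{\lambda'})Aa_j\Vert$ |
| 2 | $\theta_j$ | $(G_1+B)^{-1}(0)$ | $\Vert f_j-b_j\Vert$ |
| 3 | $\beta_j$ | $\operatorname{Fix}(S)$ | $\Vert t_j-St_j\Vert$ |

Thus $\Upsilon=C_1\cap C_2\cap C_3$.

**Lemma 3.2.** *There are $c>0$ and $j_0$ such that, for $j\ge j_0$, the input $x$ and output $x'$ of stage $i$ satisfy*

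$$\|x'-x\|\le2\omega^i_jr^i_j,\qquad \|x'-y\|^2\le\|x-y\|^2-c\,\omega^i_j(r^i_j)^2\quad(y\in C_i).\tag{3}$$

**Proof.** Write $x'=x-\omega^i_jd$.

In stage 1, $\|d\|\le r^1_j$, and Lemma 2.1 gives $\langle d,x-y\rangle\ge(r^1_j)^2$. So (3) holds with $c=1$.

In stage 3, $\|d\|=r^3_j$ and $\|x'-y\|^2\le\|x-y\|^2-\beta_j(1-\beta_j)(r^3_j)^2$.

For stage 2, note that $\lambda_j$ is nonincreasing and at least $\min\{\lambda_0,\mu/L\}$, so $\lambda_j/\lambda_{j+1}\to1$. With $\mu'=(1+\mu)/2$, it follows that $\lambda_j\|Bf_j-Bb_j\|\le\mu'r^2_j$ for large $j$. In particular $\|d\|\le2r^2_j$. Since $d\in\lambda_j(G_1+B)b_j$, we have $\langle d,b_j-y\rangle\ge0$. Hence

$$2\langle d,f_j-y\rangle-\theta_j\|d\|^2\ge2\langle d,f_j-b_j\rangle-\|d\|^2=(r^2_j)^2-\lambda_j^2\|Bf_j-Bb_j\|^2\ge(1-\mu'^2)(r^2_j)^2.$$

Multiplying by $\theta_j$ gives (3). $\square$

**Theorem 3.3.** *Assume that $\Upsilon\neq\emptyset$ and $\sum\alpha_j=\sum\theta_j=\sum\beta_j=\infty$. If at least two of the three weight sequences each dominate another one of the three, then $\{a_j\}$ converges weakly to a point of $\Upsilon$.*

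**Proof.** By (3), $\|a_j-\xi\|$ converges for every $\xi\in\Upsilon$, and $\sum_{i,j}\omega^i_j(r^i_j)^2<\infty$. Thus $a_j,f_j,t_j,a_{j+1}$ are bounded and differ by null sequences. Since $\|b_j-\xi\|\le(1+\lambda_0L)\|f_j-\xi\|$, all residuals are bounded. Lemma 2.2 gives

$$a_{j_k}\rightharpoonup w,\quad r^i_{j_k}\to0\quad\Longrightarrow\quad w\in C_i.\tag{4}$$

*Step 1. Negligible stages.* Choose positive $\varepsilon_j\to0$ with $\sum_{i,j}\omega^i_j(r^i_j)^2\varepsilon_j^{-2}<\infty$. Then $\omega^i_j$ is summable over $\{j:r^i_j>\varepsilon_j\}$. Let $D(i)\ni i$ be the set of $l$ such that $\omega^l$ dominates $\omega^i$, and put

$$I_j=\{i:r^l_j\le\varepsilon_j\text{ for all }l\in D(i)\},\qquad E(w)=\{i:w\in C_l\text{ for all }l\in D(i)\}.$$

By domination, $\sum_{j:\,i\notin I_j}\omega^i_j<\infty$. So every $i$ belongs to infinitely many $I_j$, and the displacements of all stages with $i\notin I_j$ have finite total length.

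By (4), if $a_{j_k}\rightharpoonup w$ and $i\in I_{j_k}$ for all $k$, then $i\in E(w)$. By transitivity, $i\in E(w)$ implies $D(i)\subset E(w)$.

*Step 2. From one cluster point to another.* Let $a_{n_k}\rightharpoonup w$ with $E(w)\ne\{1,2,3\}$. Let $m_k$ be the first $j\ge n_k$ with $I_j\not\subset E(w)$. Passing to a subsequence, we may assume that $I_{m_k}$ is constant and $a_{m_k}\rightharpoonup w'$. Then $E(w')\not\subset E(w)$.

For $n_k\le j<m_k$, each stage $i$ satisfies $w\in C_i$ or $i\notin I_j$. Therefore $\|a_{m_k}-w\|\le\|a_{n_k}-w\|+o(1)$. Square this inequality and expand both sides about $\xi\in\Upsilon$. Since $\|a_j-\xi\|$ converges, we obtain $\langle w'-\xi,w-\xi\rangle\ge\|w-\xi\|^2$. Thus

$$\|w'-\xi\|\ge\|w-\xi\|\qquad(\xi\in\Upsilon).\tag{5}$$

*Step 3. $E(w')$ strictly contains $E(w)$.* For large $k$, some $I_j$ with $n_k\le j<m_k$ is nonempty, since otherwise Step 1 would give $w'=w$. Let $l_k$ be the last such index. Then $\|a_{m_k}-a_{l_k}\|\to0$, so $E(w)\cap E(w')\ne\emptyset$.

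Suppose that $E(w)\not\subset E(w')$. Then $E(w)=\{i,l\}$ and $E(w')=\{i',l\}$ with $i,i',l$ distinct. By the last sentence of Step 1, neither $\omega^i$ nor $\omega^{i'}$ dominates another weight. This contradicts the hypothesis.

*Step 4. Conclusion.* Starting from any weak cluster point $w$, at most three applications of Steps 2 and 3 lead to a point $\xi\in\Upsilon$. Using (5) with this $\xi$ gives $\|w-\xi\|\le\|\xi-\xi\|=0$. Hence $w\in\Upsilon$, and Lemma 2.3 applies. $\square$

We now prepare the counterexample. The first lemma builds a walk that returns infinitely often to two different points. Each increment makes an almost nonobtuse angle with every later point, once we add normals of hyperplanes containing that step.

**Lemma 3.4.** *There are a separable Hilbert space $H_0$, orthonormal vectors $v^+,v^-\in H_0$, a vector $p\ne0$, points $w_k\in H_0$ with $\|w_k\|\le\frac12$, vectors $\nu_k=\kappa_k^+v^++\kappa_k^-v^-$, and indices $0=k_0<k_1<\cdots$ such that, with $d_k=w_k-w_{k-1}$:*

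(a) *for either sign, $\kappa^\pm_k\ne0$ implies $w_{k-1},w_k\perp v^\pm$;*

(b) *$\langle d_k+\nu_k,w_k\rangle\ge0$, and $\langle d_k+\nu_k,w_l\rangle\ge-e^{-4k}/8$ for all $l\ge k\ge1$;*

(c) *$w_{k_n}=0$, $w_{k_n+1}=p$ and $\nu_{k_n+1}=0$ for $n\ge0$, and $\kappa^+_{k_n}\kappa^-_{k_n}\ne0$ for $n\ge1$.*

**Proof.** *Step 1. Guide points.* The functions $\Gamma_s(x)=(4/\pi)^{1/4}e^{-2(x-s)^2}$ in $L^2(\mathbb R)$ satisfy $\langle\Gamma_s,\Gamma_{s'}\rangle=e^{-(s-s')^2}$. Put

$$s_n=\sum_{i=1}^n\frac1i,\qquad h_n=\exp\Big(\sum_{i=1}^n\frac2{i^2}\Big)\Gamma_{s_n}\quad(n\ge0),\qquad\Delta_n=h_n-h_{n-1}.$$

The sequence $\{h_n\}$ is bounded and $h_n\rightharpoonup0$. For $m\ge n-1$ we have $(s_m-s_n)^2\le(s_m-s_{n-1})^2+n^{-2}$, so $\langle h_n,h_m\rangle\ge e^{1/n^2}\langle h_{n-1},h_m\rangle$. Consequently

$$\langle\Delta_n,h_m\rangle\ge n^{-2}\langle h_0,h_m\rangle>0\qquad(m\ge n-1).\tag{6}$$

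Let $H_0$ be the orthogonal sum of $L^2(\mathbb R)$ and a space with orthonormal basis $v^+,v^-,z_1,z_2,\dots$

*Step 2. Levels.* Level $n\ge1$ depends on an even integer $N$ and a vector $U_n\in\operatorname{span}\{z_1,\dots,z_{n-1}\}$, with $U_1=0$. Put $(\chi_i,o_i)=(0,\,v^++z_n)$ for even $i$ and $(\chi_i,o_i)=(1,\,v^--z_n)$ for odd $i$. Set

$$c_i=h_{n-1}+\tfrac iN\Delta_n+\chi_iN^{-2/3}U_n\qquad(0\le i\le N).$$

The *points* of level $n$ are

$$p_i=c_i+N^{-3}o_i,\qquad q_i=c_{i+1}+N^{-3}o_i-N^{-2}h_0\qquad(0\le i<N).$$

They have sign $+$ for even $i$ and sign $-$ for odd $i$. A point $y$ of sign $\pm$ satisfies $\langle y,v^\pm\rangle>0=\langle y,v^\mp\rangle$.

The *test vectors* of level $n$ are:

- the vectors $g^\pm=q_i-p_i+v^\mp=N^{-1}\Delta_n-N^{-2}h_0\pm N^{-2/3}U_n+v^\mp$, where $\pm$ is the sign of $p_i$;
- the switch vectors $p_{i+1}-q_i=N^{-2}h_0+N^{-3}(o_{i+1}-o_i)$;
- the exit vector $h_n-q_{N-1}=N^{-2}h_0-N^{-3}o_{N-1}$;
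- the entry vector, which is the exit vector of level $n-1$ plus $N^{-3}o_0$.

Level $0$ has no points, and its only test vector is the exit vector $h_0$. Thus the entry vector leads to $p_0$ from the last point of level $n-1$, or from $0$ if $n=1$.

We choose the levels inductively so that:

(P1) every test vector of level at most $n$ has positive inner product with every point of level at most $n$ and with every $h_m$, $m\ge n$;

(P2) $\pm\langle U_{n+1},y\rangle>0$ for every point $y$ of sign $\pm$ and level at most $n$.

Both hold for $n=0$. Assume them for $n-1$ and let $N\to\infty$. The new points approach the segment $[h_{n-1},h_n]$ uniformly. The finitely many old test vectors are positive on this segment, hence on the new points for large $N$.

The entry vector tends to the old exit vector. The switch and exit vectors, multiplied by $N^2$, tend to the old test vector $h_0$. In each case the difference from the limit is orthogonal to all $h_m$. So these vectors satisfy (P1) for large $N$.

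For $g^\pm$ there are four cases.

- If $y$ is an old point of sign $\mp$, then $\langle g^\pm,y\rangle\to\langle v^\mp,y\rangle>0$.
- If $y$ is an old point of sign $\pm$, then $N^{2/3}\langle g^\pm,y\rangle\to\pm\langle U_n,y\rangle>0$.
- If $y$ is a new point, then $\langle v^\mp,y\rangle\ge0$ and $|\langle U_n,y\rangle|\le N^{-2/3}\|U_n\|^2$. Hence, uniformly in $y$,
$$N\langle g^\pm,y\rangle\ge\min\{\langle\Delta_n,h_{n-1}\rangle,\langle\Delta_n,h_n\rangle\}-o(1),$$
and the minimum is positive by (6).
- If $m\ge n$ and $N>n^2$, then $\langle g^\pm,h_m\rangle>0$ by (6).

Fix $N$ so large that (P1) holds and the new points are within $2^{-n}$ of $[h_{n-1},h_n]$. Then (P2) holds for $U_{n+1}=U_n+Kz_n$ with $K$ large. The points of all levels form a bounded set, and they tend weakly to $0$ as the level increases.

*Step 3. The walk.* A *tour of depth $m$* starts at $0$, visits the points of levels $1,\dots,m$, each level in the order $p_0,q_0,p_1,q_1,\dots$, goes to $h_m$, and returns to $0$. Let $\{w_k\}$ be the concatenation of tours of depths $m_1<m_2<\cdots$, and let the $n$-th tour end at index $k_n$.

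On a step $p_i\to q_i$ of sign $\pm$, take $\nu_k=v^\mp$. On the other steps with $k\notin\{k_n\}$, take $\nu_k=0$. For all these steps $d_k+\nu_k$ is a test vector, so (P1) gives $\langle d_k+\nu_k,w_l\rangle\ge0$ for $l\ge k$.

For $k=k_n$ we have $d_k=-h_{m_n}$ and $w_k=0$, and we take $\nu_k=\kappa(v^++v^-)$ with $\kappa>0$. Only finitely many level points $y$ satisfy $\langle h_{m_n},y\rangle>e^{-4k}/8$, and every level point satisfies $\langle v^++v^-,y\rangle>0$. So (b) holds at all level points when $\kappa$ is large. Since $h_m\rightharpoonup0$, it also holds at the later points $h_{m_{n'}}$, provided each depth is chosen large enough in terms of the preceding ones.

Finally, multiply all $w_k$ and $\nu_k$ by a small positive constant to obtain $\|w_k\|\le\frac12$, and put $p=w_1$. Properties (a) and (c) hold by construction. $\square$

Let $H=H_0\oplus\ell^2\oplus\ell^2$, and let $e_1,e_2,\dots$ be an orthonormal basis of the second summand. We lift the walk to a curve $\sigma$ on the unit sphere of $H$, made of two kinds of *pieces*. Write $\rho(w)=(1-\|w\|^2)^{1/2}$ and let $0\le u\le1$.

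- The $k$-th *move* is $\sigma(2k-2+u)=w+\rho(w)e_k$, where $w=w_{k-1}+ud_k$. Its *normal* is $\nu=\nu_k$.
- The $k$-th *turn* is $\sigma(2k-1+u)=w_k+\rho(w_k)\big(\cos\frac{\pi u}2\,e_k+\sin\frac{\pi u}2\,e_{k+1}\big)$. Its normal is $\nu=0$.

By Lemma 3.4(a), each piece is orthogonal to its normal. Put $r(s)=1+e^{-s}$, $\gamma(s)=r(s)\sigma(s)$ and $\gamma(\infty)=0$.

**Lemma 3.5.** *There are segments $[x_l,x'_l]$ and continuous affine functions $\psi_l$ with gradients $-g_l$, for $l\ge1$, with the following properties.*

(a) *The segments are assigned in order to the pieces of $\gamma$, finitely many to each. Each lies in the convex hull of its piece, and the first one begins at the initial point of the piece.*

(b) *$g_l-(x'_l-x_l)$ is a positive multiple of the normal of the piece.*

(c) *$\psi_l>0$ on $[x_l,x'_l]$, while $\psi_l<0$ at $0$ and on every later segment.*

(d) *$\sum_l\|x_{l+1}-x'_l\|<\infty$.*

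**Proof.** *Step 1. An inequality along the curve.* For $s\le s'$ put $Q=\langle\dot\sigma(s)+\nu,\sigma(s')\rangle$, where $\nu$ is the normal at $s$. If $s$ lies in a turn, the formulas give $Q\ge0$ directly.

Let $s$ lie in the $k$-th move, and write $\rho_s$ for the coefficient of $e_k$. On this move $|\dot\rho_s|\le\|d_k\|$, because $\|w\|\le\frac12$.

- If $s'$ is in the same move, then $Q=(s'-s)\|d_k\|^2+\dot\rho_s(\rho_{s'}-\rho_s)\ge0$.
- If $s'$ is in the $k$-th turn, then $Q$ is affine in $\cos\frac{\pi u}2\in[0,1]$. It is nonnegative at $1$ by the previous case and at $0$ by Lemma 3.4(b).
- If $s'\ge2k$, then $Q\ge-e^{-4k}/8$ by Lemma 3.4(b). In this case $e^{-s}(e^{-s}-e^{-s'})\ge e^{-4k}$.

Since $\dot\sigma(s)+\nu\perp\sigma(s)$ and $r\le2$, it follows in all cases that

$$\langle\dot\gamma(s)+r(s)\nu,\gamma(s')-\gamma(s)\rangle\ge r(s)r(s')Q+e^{-s}(e^{-s}-e^{-s'})\ge\tfrac12e^{-s}(e^{-s}-e^{-s'}).\tag{7}$$

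The outer inequality also holds for $s'=\infty$, where the left side equals $r(s)e^{-s}$.

*Step 2. Discretization.* On each piece $\dot\gamma$ is continuous and nonzero. Split the piece into finitely many arcs on each of which any two tangent vectors have nonnegative inner product. Let $[s_-,s_+]$ parametrize such an arc. Choose $s_*<s_+$ close to $s_+$, and partition $[s_-,s_*]$ into cells. For a cell $[s_1,s_2]$ put

$$c=\gamma(s_2)-\gamma(s_1)\ne0,\qquad g=c+\nu\int_{s_1}^{s_2}r(s)\,ds.$$

We claim that $\langle g,\gamma(s')-\gamma(s_2)\rangle\ge0$ for all $s'\in[s_2,\infty]$ when the partition is fine enough. For $s'\le s_+$ this follows from the choice of the arc. For $s'\ge s_+$,

$$\langle g,\gamma(s')-\gamma(s_2)\rangle=\int_{s_1}^{s_2}\langle\dot\gamma(s)+r(s)\nu,\gamma(s')-\gamma(s)\rangle\,ds-\tfrac12\|c\|^2.$$

By (7), the integrand is at least $\frac12e^{-s_*}(e^{-s_*}-e^{-s_+})>0$, whereas $\|c\|^2=O((s_2-s_1)^2)$. This proves the claim.

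For a small $\varepsilon>0$, assign to the cell

$$x_l=\gamma(s_1),\qquad x'_l=x_l+(1-\varepsilon)c,\qquad g_l=(1-\varepsilon)g,$$

$$\psi_l(y)=\tfrac12\varepsilon(1-\varepsilon)\|c\|^2-\langle g_l,y-x'_l\rangle.$$

Then $\psi_l>0$ on $[x_l,x_l']$. By the claim, $\langle g_l,y-x'_l\rangle\ge\varepsilon(1-\varepsilon)\|c\|^2$ on the convex hull of $\gamma([s_2,\infty])$. This gives (a)–(c). For (d), choose $s_*$ and $\varepsilon$ so that the gaps on the $i$-th arc have total length at most $2^{-i}$. $\square$

We can now prove the main result. A convex function will drive the iterates along these segments. Between tours, the two linear stages will delay the iterates for as long as we wish, while the weights change by at most a factor of two.

**Theorem 3.6.** *Fix $\theta\in(0,1]$, $\mu\in(0,1)$, $\lambda_0,\lambda'>0$ and a positive sequence $\phi_j\to0$. There is a problem (1) in $\ell^2$ with $0\in\Upsilon$, in which $A=I$, $B=0$, $G_1$ is the subdifferential of a Lipschitz convex function, and $J^{G_2}_{\lambda'}$ and $S$ are linear and firmly nonexpansive, with the following property. For some nonincreasing $\alpha_j,\beta_j\in(0,\frac12]$ with $\sum\min\{\alpha_j,\beta_j\}=\infty$, Algorithm 3.1 with $\theta_j=\theta$ fails to converge weakly for every $a_0$ in some open ball.*

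*In addition, either one of the following can be arranged:*

(i) *$\min\{\alpha_j,\beta_j\}\ge\phi_j$ for all large $j$;*

(ii) *$J^{G_2}_{\lambda'}$ and $S$ are the projections onto two hyperplanes with orthogonal normals.*

**Proof.** We work in the space $H\cong\ell^2$ defined above and first prove (i). We construct a convex function $F$ and linear firmly nonexpansive operators $R^\pm$. Using Lemma 2.1, we then set

$$G_1=(\theta\lambda_0)^{-1}\partial F,\qquad J^{G_2}_{\lambda'}=I-R^+,\qquad S=I-R^-.$$

Since $B=0$, the algorithm reads $a_{j+1}=\Phi_ja_j$, where

$$\Phi_j=(I-\beta_jR^-)\,T\,(I-\alpha_jR^+),\qquad T=(1-\theta)I+\theta(I+\theta^{-1}\partial F)^{-1}.$$

All three factors are nonexpansive. We will build an oscillating sequence $\{y_j\}$ with

$$\sum_j\|y_{j+1}-\Phi_jy_j\|<\infty.\tag{8}$$

Discard the segments belonging to the turns numbered $k_1,k_2,\dots$, and renumber the rest. They fall into consecutive tours. The segments and vectors $g_l$ of tour $n$ lie in $H_0\oplus\operatorname{span}\{e_k:k_{n-1}<k\le k_n\}$. Let $l_n$ be the last index of tour $n$.

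*Step 1. Parameters and the function $F$.* For each $n\ge1$ put $\epsilon_{n,i}=\zeta_n^{(5/4)^i}$ for $i\ge-1$, where $\zeta_n>0$ is so small that

$$\epsilon_{n,-1}\le\tfrac18,\qquad\sum_{i\ge1}2^i\epsilon_{n,i}^{1/4}\le2^{-n}.\tag{9}$$

By Lemma 3.5(c), there is $\varrho_l\in(0,2^{-l}]$ such that, on the open $\varrho_l$-neighbourhood $V_l$ of $[x_l,x'_l]$, the function $\psi_l$ has positive infimum and all earlier $\psi_{l'}$ are negative.

Put $\delta_0=\frac12$. We choose integers $N_l$ successively and define

$$\delta_l=2^{-l}/N_l,\qquad\vartheta_{n,i}=2^{-i}\epsilon_{n,i}\delta_{l_n},\qquad M_{n,i}=\lceil\pi/(2\vartheta_{n,i})\rceil.$$

Each $N_l$ is taken so large that:

(N1) $N_l\delta_{l-1}\ge1$ and $3\|g_l\|<\theta\varrho_lN_l\delta_{l-1}$;

(N2) for all $l'<l$, we have $\|g_l\|/N_l\le\|g_{l'}\|/N_{l'}$, and $\psi_l/N_l\le\psi_{l'}/N_{l'}$ on $V_{l'}$;

(N3) if $l=l_n+1$, then $(M_{n,1}+M_{n,2})\|g_l\|/N_l\le2^{-n}$.

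By (N1), $\delta_l\le\delta_{l-1}/2$. Define

$$F=\max\Big\{0,\ \sup_l\psi_l/N_l\Big\}.$$

This function is convex and Lipschitz, and $F(0)=0=\min F$. On $V_l$ it equals $\psi_l/N_l$. Therefore

$$Ty=y+g_l/N_l\qquad\text{whenever } y+g_l/(\theta N_l)\in V_l.\tag{10}$$

*Step 2. The linear operators.* For each $n$ we will choose a large integer $m=m(n)\ge n+3$. Nothing in Step 1 depends on this choice. Suppressing $n$, put $u_m=e_{k_n}$ and $u_0=e_{k_n+1}$, and let $u_1,\dots,u_{m-1}$ be previously unused basis vectors of the third summand of $H$. The spaces $W_n=\operatorname{span}\{u_0,\dots,u_m\}$ are orthogonal to each other and to $H_0$.

For $1\le i\le m$, let $\Pi_i$ be the projection onto $\operatorname{span}\{u_i,u_{i-1}\}$, and let $K_ix=\langle x,u_i\rangle u_{i-1}-\langle x,u_{i-1}\rangle u_i$. With $c_i=2-2^{-i}$, define on $W_n$

$$L^+=\sum_{i=1}^m(\epsilon_iK_i+4\epsilon_i^2\Pi_i),\qquad L^-=\sum_{i=1}^m(-c_i\epsilon_iK_i+4c_i^2\epsilon_i^2\Pi_i).$$

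Both have the form $\sum(\kappa_iK_i+4\kappa_i^2\Pi_i)$ with $|\kappa_i|\le\frac14$. Separating even and odd $i$, we get

$$\|L^\pm x\|^2\le2\sum(\kappa_i^2+16\kappa_i^4)\|\Pi_ix\|^2\le4\sum\kappa_i^2\|\Pi_ix\|^2=\langle L^\pm x,x\rangle.$$

Take the direct sum over $n$, extended by zero on the orthogonal complement. Then

$$R^\pm x=\langle x,v^\pm\rangle v^\pm+L^\pm x$$

are firmly nonexpansive, and $0\in\Upsilon$.

*Step 3. Following a segment.* Write $g_l=x'_l-x_l+\kappa^+v^++\kappa^-v^-$. Call a sign *active* if its coefficient is nonzero. In that case the segment is orthogonal to the corresponding $v^\pm$.

We spend $N=N_l$ iterations on this segment. The weight $\alpha_j$ belongs to the sign $+$ and $\beta_j$ to the sign $-$. An active weight equals $\delta=\delta_{l-1}$, and an inactive weight equals $\delta_l$. The successive points $y_j$ are

$$x_l+\frac iN(x'_l-x_l)+\frac{\kappa^+v^++(1-\delta)\kappa^-v^-}{N\delta}\qquad(0\le i<N).\tag{11}$$

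For the moment, replace an inactive linear stage by $I$, and an active one by $x\mapsto x-\delta\langle x,v^\pm\rangle v^\pm$. At a point (11), stage 1 then subtracts $\kappa^+v^+/N$. Stage 2 adds $g_l/N$, by (10), (N1) and $\|\kappa^+v^++\kappa^-v^-\|\le\|g_l\|$. Stage 3 subtracts $\kappa^-v^-/N$. The result is exactly (11) with $i+1$ in place of $i$.

All points involved have norm at most $3$. Restoring the inactive stages therefore causes a total error of at most $6N_l\delta_l=6\cdot2^{-l}$ on this segment.

Restoring an active stage causes no error unless the segment has a component in some $W_n$. By Lemma 3.4(c), this happens only on the move numbered $k_n$. There the component is a multiple of $u_m$, so the error per iteration is $O(\epsilon_m)$. The number of these iterations is independent of $m$. We take $m$ so large that their total error is at most $2^{-n}$.

*Step 4. The delay after tour $n$.* Put $\delta=\delta_{l_n}$ and $\bar r=r(2k_n-1)$. We pass from $\gamma(2k_n-1)=\bar ru_m$ to $\bar ru_0$ in phases $i=m,m-1,\dots,1$. Phase $i$ lasts $M_i$ iterations and has weights

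$$\alpha_j=c_{i-1}\delta,\qquad\beta_j=\delta.$$

Its successive points $y_j$ are

$$x=\bar r\Big(\cos\frac{\pi q}{2M_i}\,u_i+\sin\frac{\pi q}{2M_i}\,u_{i-1}\Big)\qquad(0\le q<M_i).$$

Only the terms of $L^\pm$ with indices $i-1,i,i+1$ act on $x$. In $\alpha_jL^++\beta_jL^-$, the coefficient of $K_{i-1}$ vanishes, and that of $K_i$ is $-\vartheta_i$. Also $\|L^-L^+x\|=O(\epsilon_{i-2}^2)$. With absolute implied constants, we obtain

$$(I-\beta_jR^-)(I-\alpha_jR^+)x=x+\vartheta_iK_ix+O\big(\delta(\epsilon_{i+1}+\epsilon_{i-2}^2)\big).$$

The next point of the sequence is $x+\vartheta_iK_ix+O(\vartheta_i^2)$. Moreover $M_i=O(1/\vartheta_i)$, $\epsilon_{i+1}=\epsilon_i^{5/4}$ and $\epsilon_{i-2}^2=\epsilon_i^{32/25}\le\epsilon_i^{5/4}$. So, ignoring $T$, phase $i$ has total error $O(2^i\epsilon_i^{1/4})$. By (9), all phases together contribute $O(2^{-n})$, **uniformly in $m$**.

It remains to estimate the effect of $T$ at $y=(I-\alpha_jR^+)x\in W_n$.

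For $l\le l_n$, the value $\psi_l(y)$ depends only on $\langle y,u_m\rangle$, which lies within $O(\epsilon_m)$ of $[0,\bar r]$. These finitely many functions are negative at $0$. They are also negative at $\bar ru_m$, which is the initial point of a later, discarded segment. Hence they are negative at $y$ when $m$ is large.

For $l>l_n$, the value $\psi_l(y)$ depends only on $\langle y,u_0\rangle$. If $i\ge3$, this coordinate is zero, so $F(y)=0$ and $Ty=y$. If $i\in\{1,2\}$, then $F$ agrees at $y$ with its convex minorant $\max\{0,\sup_{l>l_n}\psi_l/N_l\}$. By (N2), $F$ therefore has a subgradient at $y$ of norm at most $\|g_{l_n+1}\|/N_{l_n+1}$. By Lemma 2.1 this number bounds $\|Ty-y\|$. By (N3), the total additional error is at most $2^{-n}$.

*Step 5. Divergence.* Concatenate tour 1, delay 1, tour 2, delay 2, and so on. The jumps at the junctions are summable by Lemma 3.5(d), (N1), and the fact that $r$ is bounded and monotone. This proves (8).

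On segment $l$, each weight is constant and equals $\delta_{l-1}$ or $\delta_l$. On segment $l_n$ both signs are active, so both weights are at least $2\delta_{l_n}$. During the following delay they are nonincreasing and lie in $[\delta_{l_n},2\delta_{l_n}]$. Hence both weight sequences are nonincreasing. By (N1), each segment $l_n$ contributes at least $1$ to $\sum\min\{\alpha_j,\beta_j\}$.

The sequence $\{y_j\}$ passes through $\gamma(2k_n)$ and $\gamma(2k_n+1)$. By Lemma 3.4(c),

$$\liminf\langle y_j,p\rangle\le0,\qquad\limsup\langle y_j,p\rangle\ge\|p\|^2.$$

Delete finitely many initial iterations and renumber, so that the sum in (8) is less than $\|p\|/4$. If $\|a_0-y_0\|<\|p\|/8$, nonexpansiveness gives $\|a_j-y_j\|\le3\|p\|/8$ for all $j$. Thus

$$\liminf\langle a_j,p\rangle\le\tfrac38\|p\|^2<\tfrac58\|p\|^2\le\limsup\langle a_j,p\rangle,$$

and $\{a_j\}$ does not converge weakly.

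To obtain (i), impose one more condition when choosing $m(n)$, namely that $\phi_j\le\delta_{l_{n+1}}$ for all $j\ge m(n)/2$. Delay $n$ lasts at least $m(n)$ iterations. So for large $n$, even after the renumbering, tour $n+1$ and delay $n+1$ occur at indices $j\ge m(n)/2$. Their weights are at least $\delta_{l_{n+1}}\ge\phi_j$.

To obtain (ii), keep all segments of Lemma 3.5, take $L^\pm=0$, and omit (N3) and the delays. Steps 1, 3 and 5 then give the conclusion. The segments of the moves numbered $k_n$ again ensure $\sum\min\{\alpha_j,\beta_j\}=\infty$. $\square$

The two theorems together answer the question of the introduction.

**Corollary 3.7.** *Let $\{\phi^1_j\},\{\phi^2_j\},\{\phi^3_j\}$ be nonincreasing sequences in $(0,\frac12]$. The following are equivalent.*

(a) *For every problem (1) with $\Upsilon\ne\emptyset$ and every $a_0$, Algorithm 3.1 converges weakly to a point of $\Upsilon$ whenever $\omega^i_j\ge\phi^i_j$ for $i=1,2,3$ and all large $j$.*

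(b) *Statement (a) holds when the weights are nonincreasing, $A=I$ and $B=0$.*

(c) *Each $\{\phi^i_j\}$ has a divergent sum, and at most one of them tends to zero.*

**Proof.** Under (c), two weights are eventually bounded away from zero, so they dominate every weight. Theorem 3.3 then gives (a), and (a) clearly implies (b).

Assume (b). When $A=I$ and $B=0$, Lemma 2.1 allows each stage to be $I-\omega^i_j(I-J_i)$ with an arbitrary firmly nonexpansive $J_i$.

Suppose that $\sum_j\phi^i_j<\infty$ for some $i$. Take $H=\mathbb R$, $J_i=0$, the other two mappings equal to $I$, and the weights equal to their lower bounds. Then $\Upsilon=\{0\}$, but $a_j\to a_0\prod_j(1-\phi^i_j)\ne0$ for $a_0\ne0$. This contradicts (b).

Suppose next that two bounds tend to zero. Apply Theorem 3.6(i) with $\theta=\frac12$ and with $\phi_{j+1}$ equal to the larger of their $j$-th terms. Starting the cyclic sequence of stages at $a_0$, $f_0$ or $t_0$ puts the constant-weight stage in any desired position. The resulting iterates are $a_j$, $f_j$ or $t_j$. These differ by null sequences, so none of them converges weakly. This again contradicts (b). $\square$

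**Corollary 3.8.** *Prescribe a set of relations of the form "$\omega^l$ dominates $\omega^i$", with $l\ne i$. Together with divergence of the three sums, these relations guarantee weak convergence to a solution of every solvable problem (1) if and only if at least two different weights occur as the dominating one.*

**Proof.** Sufficiency is Theorem 3.3. If at most one weight is required to dominate, make that weight the constant one in the last paragraph of the preceding proof. $\square$

**Example 3.9.** Let $p_1,p_2,p_3\in[0,1]$ and

$$\alpha_j=(j+1)^{-p_1},\qquad\theta_j=(j+1)^{-p_2},\qquad\beta_j=\tfrac12(j+1)^{-p_3}.$$

A weight with the largest exponent is dominated by both others. By Theorem 3.3, the algorithm converges weakly to a solution of every solvable problem.

In contrast, take $\mu=0.9$ and $\theta=0.6$, the values used in [11, Example 3.7], which satisfy (2). Theorem 3.6 gives a solvable problem and nonincreasing weights with $\alpha_j,\beta_j\ge1/\log\log j$ for large $j$, for which weak convergence fails. Replacing both of these weights by $\min\{\alpha_j,\beta_j\}$ restores convergence, again by Theorem 3.3.

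## 4 Conclusion

We determined which nonincreasing lower bounds, and which domination relations, on the three weights of Algorithm 3.1 guarantee weak convergence for all solvable problems. If the other two weights stay away from zero, condition (2) can be replaced by $\sum\theta_j=\infty$. If two weights vanish, no lower bound on their decay is sufficient, even when they are nonincreasing and their stages are linear.

The delay in Theorem 3.6(i) uses nonsymmetric linear operators. We have not determined whether arbitrarily slow decay can also destroy weak convergence when the first and third stages are relaxed projections.
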